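# Counting the facets of single row corner relaxations with several integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the relaxation of a simplex tableau to a single rational row in which $m$ non-basic variables are kept integral. For $m=1$, Fukasawa, Poirrier and Xavier showed that its nontrivial facets come from $O(\varphi)$ maximal $(\mathbb Z\times\mathbb Z_+)$-free splits and wedges, where $\varphi$ is the encoding size of the row. For every fixed $m\ge2$, we prove that $O(\varphi^m(\log\varphi)^{c_m})$ maximal $(\mathbb Z\times\mathbb Z^m_+)$-free splits and wedges suffice, where $c_m$ depends only on $m$. The classical bounds on vertices give only $O(\varphi^{m\lfloor m/2+1\rfloor})$. Then, we show that the exponent $m$ is best possible. Finally, for every fixed $m\ge9$, we construct rows with $\Omega(\varphi^m\log\varphi)$ facets, so the logarithmic factor cannot be removed in general. The construction rests on a one-parameter integer program in seven variables that has $\Omega(\varphi\log\varphi)$ different optimal solutions.

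**Keywords** Integer programming · Cutting planes · Geometry of numbers

**Mathematics Subject Classification** 90C11 · 90C57 · 11H06

## 1 Introduction

Many general-purpose cutting planes are derived from one row of a simplex tableau. They can be studied through corner relaxations [10] or as intersection cuts [3]. If $m$ non-basic variables are kept integral, and the continuous ones, assumed to occur with both signs, are aggregated by sign, the row becomes

$$P=\{(y,s_+,s_-)\in\mathbb Z^m_+\times\mathbb R^2_+ :\ f+\rho^Ty+s_+-s_-\in\mathbb Z\},\tag{1}$$

where $f\in\mathbb Q\setminus\mathbb Z$ and $\rho\in\mathbb Q^m$. Let $D$ be a common denominator of $f$ and $\rho$, and let $\varphi=\log D$. Throughout, logarithms are binary, $m$ is fixed, and implied constants may depend on $m$. For the least $D$, and data reduced modulo 1, $\varphi$ is proportional to the encoding size of the row.

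The case $m=1$ is well understood. Agra and Constantino [1] and Atamtürk and Rajan [2] described $\operatorname{conv}(P)$. Following a suggestion in [7], Fukasawa, Poirrier and Xavier [9, Theorem 6 and Sect. 3] proved that its nontrivial facets are the intersection cuts of a family of $O(\varphi)$ maximal $(\mathbb Z\times\mathbb Z_+)$-free splits and wedges. For larger $m$ they left the facial structure open and turned to lifting.

For $m\ge2$, the best published bound that we know of comes from counting vertices. By Cook et al. [8], $\operatorname{conv}(P)$ has $O(\varphi^m)$ vertices (see also [12]). The upper bound theorem [14] then gives $O(\varphi^{m\lfloor m/2+1\rfloor})$ facets. Bárány et al. [4] showed that the exponent in [8] is optimal for vertices. Zolotykh [19] records the corresponding facet bound for integer hulls, whose exponent is also quadratic in the dimension, and asks whether it is attained. Recently, Chirkov et al. [6] bounded the number of edges of Gomory corner polyhedra and proposed to study faces of higher dimension.

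In this paper we determine the exponent for (1). Let $F_m(\varphi)$ be the largest number of facets of $\operatorname{conv}(P)$ over all rows with $\log D\le\varphi$. We prove that

$$\begin{aligned}
F_m(\varphi)&=O\big(\varphi^m(\log\varphi)^{c_m}\big)\ \text{ and }\ F_m(\varphi)=\Omega(\varphi^m)&&\text{for } m\ge2,\\
F_m(\varphi)&=\Omega(\varphi^m\log\varphi)&&\text{for } m\ge9.
\end{aligned}$$

Thus $O(\varphi^m)$, the natural extension of the bound in [9], is correct up to a power of $\log\varphi$, but is false for $m\ge 9$.

We use several earlier ideas. Separating vertices by the logarithms of their slacks is due to Shevchenko [18] and to Hayes and Larman [11]. Slicing lattice-free bodies recursively is due to Lenstra [13]. Our lower bounds use units of totally real fields as in [4], and approximation by lattices with cyclic quotient in the manner of Paz and Schnorr [15]. Obtaining good approximations from palindromic words is familiar in Diophantine approximation; see Roy [16].

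In Sect. 2, we associate a split or a wedge with each nontrivial facet. In Sect. 3, we show that, away from a bounded number of scales, $m$ parameters locate the vertices of a facet. This yields the upper bound in Sect. 4. Next, in Sect. 5, we construct parametric integer programs with many solutions. Finally, in Sect. 6, we turn them into rows with many facets.

## 2 The case of several integral non-basic variables

Let $n=m+2$. Since the data are rational, $\operatorname{conv}(P)$ is a polyhedron with recession cone $\mathbb R^n_+$. Its facets are therefore defined by nonnegativity constraints or by *nontrivial* inequalities

$$\alpha^Ty+\alpha_+s_++\alpha_-s_-\ge1\tag{2}$$

with nonnegative coefficients. The points of $P$ with $y=0$ show that $\alpha_+,\alpha_->0$.

**Proposition 1** *Every vertex of $\operatorname{conv}(P)$ satisfies $y_i<D$ for all $i$, $s_\pm<1$, $s_+s_-=0$ and $Ds_\pm\in\mathbb Z$.*

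*Proof* The congruence in (1) is preserved if we change some $y_i$ by $\pm D$, change $s_+$ or $s_-$ by $\pm1$, or change both by the same amount. A point violating one of the first three conditions is thus a midpoint of two other points of $P$. The fourth condition follows from the third. □

Let $S=\mathbb Z\times\mathbb Z^m_+$. A convex set is *$S$-free* if its interior contains $(f,0)$ and no point of $S$. The next statement follows by the argument of [9, Proposition 5].

**Proposition 2** *If (2) defines a facet, then it is the intersection cut of the maximal $S$-free split or wedge*

$$W=\{(x,y):\ \alpha^Ty+\alpha_+u\le1,\ \ \alpha^Ty-\alpha_-u\le1\},\qquad u=x-f-\rho^Ty.$$

*Proof* The rays $(\rho_i,e_i)$ and $(\pm1,0)$ receive the coefficients $\alpha_i$ and $\alpha_\pm$. If $(x,y)\in S$, then $(y,\max\{u,0\},\max\{-u,0\})\in P$, so $W$ is $S$-free. The facet lies in neither $\{s_+=0\}$ nor $\{s_-=0\}$, and its points in $P$ satisfy $s_+s_-=0$. Hence each of the two facets of $W$ has a point of $S$ in its relative interior, and $W$ is maximal. □

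It remains to count these sets. We call a nontrivial facet *positive* if $\alpha>0$. Positive facets are bounded.

**Lemma 3** *For each $Z\subseteq\{1,\dots,m\}$, the nontrivial facets with $\{i:\alpha_i=0\}=Z$, if any, correspond to the positive facets of a set of the form (1) with $m-|Z|$ integer variables and common denominator $D$.*

*Proof* They are the positive facets of the projection that deletes $y_i$ for $i\in Z$. This projection replaces $\mathbb Z$ in (1) by $\mathbb Z-\sum_{i\in Z}\rho_i\mathbb Z_+=\frac1q\mathbb Z$, for some integer $q$. Multiply the row by $q$ and rescale $s_\pm$. □

## 3 Locating the vertices of a facet

We first replace the continuous variables by a fine grid. Apply the map

$$(y,s_+,s_-)\mapsto(y+\mathbf 1,\ D^2s_++1,\ D^2s_-+1),$$

and let $X$ be the set of integer points in the image of $P$. Then $X$ consists of the strictly positive points of a coset of the lattice

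$$\Lambda=\{(y,p,q)\in\mathbb Z^m\times\mathbb Z^2:\ \rho^Ty+(p-q)/D^2\in\mathbb Z\}.$$

By Proposition 1, $K=\operatorname{conv}(X)$ is the image of $\operatorname{conv}(P)$, and its vertices lie in $[1,2^{3\varphi}]^n$. Note that $w^0=(0,1,1)\in\Lambda$.

**Lemma 4** *There are linear functions $g^1,\dots,g^n$ with the following property. Every positive facet $F$ of $K$ has affinely independent vertices $v^1,\dots,v^n$ and a linear function $\bar c$ with $\bar c(w^0)=1$, such that each $c^j=\bar c+g^j$ has positive coefficients and has $v^j$ as its only minimizer on $K$.*

*Proof* Fix a linear function $g$ that takes distinct values on the vertices of $K$. Let $c_F$ be the inner normal of $F$ with $c_F(w^0)=1$, and put $G_0=F$. Let $v^j$ minimize $g$ on $G_{j-1}$. For $j<n$, let $G_j$ be a facet of $G_{j-1}$ that misses $v^j$. The points $v^j$ are then affinely independent.

Choose a linear function $a_j$ whose set of minimizers on $G_{j-1}$ is $G_j$. After adding a multiple of $c_F$, we have $a_j(w^0)=0$. Put $\bar c=c_F+\sum_{j<n}\epsilon^{2j}a_j$ and $g^j=\epsilon^{2j-1}g$. For small $\epsilon>0$, the coefficients of $c^j$ are positive, and minimizing $c^j$ amounts to minimizing $c_F,a_1,\dots,a_{j-1},g$ lexicographically. One $\epsilon$ serves all the finitely many facets. □

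We fix these data for each positive facet. For $t,t'\in\mathbb R^n_{>0}$ and a subspace $M$, write

$$\|x\|_t=\max_i\frac{|x_i|}{t_i},\qquad \operatorname{dist}_t(x,M)=\min_{y\in M}\|x-y\|_t,\qquad d(t,t')=\max_i\Big|\log\frac{t_i}{t'_i}\Big|.$$

The *distance* between positive facets $F$ and $F'$ is $\max_j d(v^j,v'^j)$. This is an $\ell_\infty$ distance in $\mathbb R^{n^2}$, so a family of diameter $O(r)$ splits into $O(1)$ families of diameter at most $r$.

Let $\tau$ be the componentwise maximum of $v^1,\dots,v^n$. Some $v^j$ has $s_+\ge1/D$ and some has $s_-\ge1/D$. Therefore

$$\|w^0\|_\tau\le2^{-\varphi}.\tag{3}$$

Moreover, $w^0$ and the differences $v^j-v^1$ are lattice vectors of $\tau$-norm at most 1 that span $\mathbb R^n$.

We need two facts about these norms.

**Lemma 5** *For every subspace $M$ and every $t>0$ there is an index set $I$, called a basis for $(M,t)$, such that $x\mapsto x_I$ is a bijection from $M$ to $\mathbb R^I$, and the vectors $f^i\in M$ with $f^i_I=e_i$ satisfy $\|f^i\|_t=1/t_i$. The map $\Pi x=x-\sum_{i\in I}x_if^i$ depends only on $M$ and $I$, and*

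$$\operatorname{dist}_t(x,M)\le\|\Pi x\|_t\le(n+1)\operatorname{dist}_t(x,M).$$

*Proof* Scale the coordinates so that $t=\mathbf 1$. Let $I$ index a maximal minor of largest absolute value in a basis matrix of $M$, and apply Cramer's rule. The map $\Pi$ vanishes on $M$ and has norm at most $n+1$. □

**Lemma 6** *Let $E\ge2$, and let $M$ be spanned by vectors $w_1,\dots,w_k\in\Lambda$. Let $\nu$ be a seminorm on $M$ with rational kernel $M'$. Suppose that $\nu(w_j)\le E$ and $\|w_j\|_t\le E$ for all $j$, and that $\nu\ge1/E$ on $(\Lambda\cap M)\setminus M'$. Then:*

(i) *$M'$ is the common kernel of linear functions $h$ on $M$ that are integral on $\Lambda\cap M$ and satisfy $|h|\le n!\,E\nu$;*

(ii) *$\operatorname{dist}_t(x,M')\le E^{O(1)}\nu(x)$ for all $x\in M$;*

(iii) *$M'$ is spanned by lattice vectors of $t$-norm at most $E^{O(1)}$.*

*Proof* Let $e=\dim(M/M')$. Mahler's transference theorem [5, Chap. VIII] states that, in an $e$-dimensional normed space, the first successive minimum of a lattice times the last one of its dual, in the dual norm, is at most $e!$. Applied in $M/M'$, it gives independent functions $h_1,\dots,h_e$ as in (i).

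Say that $w_1,\dots,w_e$ form a basis modulo $M'$. The matrix $(h_i(w_j))_{i,j\le e}$ is integral and nonsingular, with entries bounded by $E^{O(1)}$. Let $\Delta$ be its determinant. By Cramer's rule, each $x\in M$ is congruent modulo $M'$ to a combination $\sum_{j\le e}a_jw_j$ with $|a_j|\le E^{O(1)}\nu(x)$. This proves (ii). For $x=w_{e+1},\dots,w_k$, the vectors $\Delta(x-\sum_j a_jw_j)$ belong to $\Lambda$ and span $M'$, which proves (iii). □

Let $(v,c)$ be one of the pairs $(v^j,c^j)$. For a rational subspace $M$, define the *cap* $C(M)$ and the vector $b(M)$ by

$$C(M)=\{y\in M:\ y\ge-v,\ c(y)\le0\},\qquad b(M)_i=\max_{y\in C(M)}(v_i+y_i).$$

The cap is compact, $b(M)\ge v$, and $\|y\|_{b(M)}\le1$ on $C(M)$. We write $M[t,\theta]$ for the span of $\{x\in\Lambda\cap M:\|x\|_t\le\theta\}$.

**Lemma 7** *Let $\theta\le(n+1)^{-2}$. Then $M[b(M),\theta]\ne M$ for every rational $M\neq\{0\}$, and $\mathbb R^n[\tau,\theta]\ne\mathbb R^n$.*

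*Proof* Let $b=b(M)$. Averaging the $n$ maximizers gives $p\in v+C(M)$ with $p\ge b/n$. Suppose that $M$ has a basis of lattice vectors $w_i$ with $\|w_i\|_b\le\theta$, signed so that $c(w_i)\le0$. Write $p=v+\sum a_iw_i$ and put $x=v+\sum\lceil a_i\rceil w_i$. Both $x$ and $x+w_1$ are within $1/(n+1)$ of $p$ in the $b$-norm, so they are positive and belong to $X$. Neither costs more than $v$, which contradicts uniqueness.

For the second claim, repeat the argument with $\tau$, the normal $c_F$, and the barycenter $p$ of $v^1,\dots,v^n$. We may assume $c_F(w_1)<0$. Then $x+w_1$ violates the inequality of $F$. □

**Definition 8** For each $j$, let $\mathcal M_j$ be the smallest family of subspaces that contains $\mathbb R^n[v^j,\theta]\cap\mathbb R^n[\tau,\theta']$ for all $\theta,\theta'>0$ and is closed under all the operations $M\mapsto M[b(M),\theta]$. Here $b$ refers to $(v^j,c^j)$. The *critical numbers* of $F$ are the numbers $|\log\lambda|$, where $\lambda$ is a successive minimum of

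- $\Lambda$ in one of the norms $\|\cdot\|_\tau$, $\|\cdot\|_{v^j}$, or
- $\Lambda\cap M$ in the norm $\|\cdot\|_{b(M)}$, for some $j$ and some $M\in\mathcal M_j$.

As $\theta$ varies, $M[t,\theta]$ runs through a chain of subspaces of $M$. Hence $|\mathcal M_j|=O(1)$, and each positive facet has $O(1)$ critical numbers.

**Proposition 9** *There is a power of two $C_0\ge 4$, depending only on $n$, with the following property. Let $C_0\le r\le R$ and $r<\varphi$. Let $\mathcal F$ be a family of positive facets of diameter at most $R$, none of which has a critical number in $(r,C_0R]$. Then $\mathcal F$ splits into $O((R/r)^m)$ families of diameter at most $r$.*

*Proof* The letter $E$ denotes a bound of the form $2^{O(r)}$, which may grow from line to line. The constants in $E$ and in $2^{O(R)}$ depend only on $n$, and not on $C_0$. Primes refer to a second facet $F'$, unless stated otherwise.

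Suppose that the successive minima of $\Lambda\cap M$ in $\|\cdot\|_t$ are among those of Definition 8, and let $N=M[t,2^{-C_0R}]$. Lattice vectors in $M\setminus N$ then have $t$-norm at least $2^{-r}$. Every point of $N$ is within $n2^{-C_0R}$ of $\Lambda\cap N$. Hence

$$\operatorname{dist}_t(x,N)\ge2^{-r-1}\qquad\text{for all }x\in(\Lambda\cap M)\setminus N.\tag{4}$$

*Step 1: the short directions.* Let $L=\mathbb R^n[\tau,2^{-C_0R}]$ and $\ell=\dim L$. The generators of $L$ have $\tau'$-norm at most $2^{R-C_0R}<2^{-r}$, so $L$ is the same for all members of $\mathcal F$. By (3) and Lemma 7, $w^0\in L$ and $\ell<n$.

Partition $\mathcal F$ according to a basis $I$ for $(L,\tau)$. Within a part, $\Pi\Lambda$ is a fixed lattice in the space $\{x:x_I=0\}$. By (4) and the remark after (3), its successive minima in $\|\cdot\|_\tau$ lie between $2^{-r-1}$ and $n+1$. By Minkowski's second theorem [5, Chap. VIII], $\prod_{i\notin I}\tau_i$ is within a factor $E$ of $\det(\Pi\Lambda)$.

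Partition further according to $\lfloor(\log\tau_i)/r\rfloor$ for all $i\notin I$ but one. This gives $O((R/r)^{n-\ell-1})$ parts. Within each of them, $\tau_i$ and $\tau_i'$ agree up to a factor $E$ for every $i\notin I$. Fix $j$ and write $(v,c)=(v^j,c^j)$. Since $v\le\tau$ and $v'\le\tau'$,

$$\operatorname{dist}_\tau(v'-v,L)\le\|\Pi v\|_\tau+E\|\Pi v'\|_{\tau'}\le E.\tag{5}$$

*Step 2: a chain of subspaces.* Let $M_0=\mathbb R^n[v,2^r]=\mathbb R^n[v,2^{C_0R}]$. Because $d(v,v')\le R$, this space is the same for all members and contains $v'-v$. Define

$$M_1=M_0\cap L,\qquad M_{l+1}=M_l[b(M_l),2^{-C_0R}]\quad(l\ge1).$$

The spaces $M_1,M_2,\dots$ belong to $\mathcal M_j$, and by Lemma 7 they decrease strictly until they reach $\{0\}$.

Apply Lemma 6 with $t=v$, first to $\operatorname{dist}_\tau(\cdot,L)$ on $M_0$, and then successively to $\operatorname{dist}_{b(M_l)}(\cdot,M_{l+1})$ on $M_l$. Its hypotheses hold by (4), and because these seminorms are at most $\|\cdot\|_v$. We obtain that

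$$\text{each }M_l\text{ is spanned by lattice vectors of }v\text{-norm at most }E.\tag{6}$$

The first application, together with (5), also gives

$$\operatorname{dist}_v(v'-v,M_1)\le E.\tag{7}$$

*Step 3: only $O(1)$ chains occur.* Consider the members that share $M=M_l$, where $l\ge1$, and also share a basis $I$ for $(M,b)$, where $b=b(M)$. We show that they have $O(1)$ different spaces $M_{l+1}$.

Applying (6) to one member gives a basis $w_1,\dots,w_k\in\Lambda$ of $M$ whose $b$-norms are at most $2^{O(R)}$ for every member. By Lemma 6(i), $M_{l+1}$ is the common kernel of integral functions satisfying $|h|\le E_1\|\cdot\|_b$, for a common bound $E_1=2^{O(r)}$. These functions lie in the fixed set

$$\mathcal H=\{h\in M^*:\ h(\Lambda\cap M)\subseteq\mathbb Z,\ \ |h(w_1)|,\dots,|h(w_k)|\le H\},\qquad H=2^{O(R)}.$$

For $i\in I$, let $U_i$ be the span of $\{h\in\mathcal H:|h(f^i)|\le E_1/b_i\}$. It depends on the member only through $b_i$, and monotonically, so it takes at most $n+1$ values.

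It suffices to prove that $M_{l+1}$ is the common kernel of $\mathcal H\cap\bigcap_iU_i$. The functions from Lemma 6(i) belong to this set. Conversely, let $h$ belong to it. For each $i$, Cramer's rule writes $h$ as a combination of at most $n$ generators of $U_i$, with coefficients bounded by $n!H^n$. Thus $|h(f^i)|\le2^{O(R)}/b_i$, and so $|h|\le2^{O(R)}\|\cdot\|_b$ on $M$. If $C_0$ is large, the integral function $h$ vanishes on the generators of $M_{l+1}$, as required.

At the cost of a constant factor, we may now assume that, for every $j$, the members of a part share the chain $(M_l)$ and a basis for each $(M_l,v)$.

*Step 4: the objective functions.* In each part, and for each $j$, let $v^0$ be the point $v^j$ of one fixed member. Let $Z_l$ be the set of *circuits* of $M_l$, that is, its nonzero vectors of minimal support, normalized by $\|x\|_{v^0}=1$. It is symmetric and has $O(1)$ elements. Partition according to the signs of

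$$c(x)-2^{-ar}c(\tilde x)\qquad(x,\tilde x\in Z_l,\ \ l\ge1,\ \ a\in\mathbb Z,\ \ 0\le a\le2R/r+1),\tag{8}$$

for all $j$ at once. Since $M_l\subseteq L$ and $c^j=\bar c+g^j$, these are $O(R/r)$ affine functions of the restriction of $\bar c$ to $L$. That restriction satisfies $\bar c(w^0)=1$, so it ranges over an affine space of dimension $\ell-1$. An arrangement of $O(R/r)$ hyperplanes in this space has $O((R/r)^{\ell-1})$ faces. Altogether, we have $O((R/r)^{n-2})=O((R/r)^m)$ parts.

*Step 5: each part has diameter $O(r)$.* Let $F$ and $F'$ lie in the same part. We prove by induction on $l\ge1$ that

$$\operatorname{dist}_v(v'-v,M_l)\le E\quad\text{and}\quad\operatorname{dist}_{v'}(v'-v,M_l)\le E.\tag{9}$$

For $l=1$, this is (7) and its counterpart for $F'$. Assume (9) for $M=M_l\ne\{0\}$. Lemma 5, applied with the shared basis, gives

$$v'-v=u+w,\qquad u\in M,\qquad \|w\|_v\le E,\quad\|w\|_{v'}\le E.$$

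By (8), either $c$ and $c'$ both vanish on $M$, or they attain their positive maxima over $Z_l$ at a common point $x^*$. In the second case, scale them so that $c(x^*)=c'(x^*)=1$, which does not change the caps. Let

$$\delta=\max\{-c(y):y\in M,\ y\ge-v\},$$

and define $\delta'$ likewise. By symmetry, assume $\delta'\le\delta$. We claim that

$$y\in M,\quad -Ev\le y\le Ev'\quad\Longrightarrow\quad c(y)\le E\delta.\tag{10}$$

This is trivial if $c$ vanishes on $M$. Otherwise, the vector $-2^{-R}x^*$ shows that $\delta\ge2^{-R}$. By (8) with $\tilde x=x^*$, every $x\in Z_l$ satisfies $c(x)\le2^{-2R}$ or $c(x)\le2^rc'(x)$.

Write $y$ as a sum of at most $n$ terms $\mu x$, with $\mu>0$ and $x\in Z_l$, whose nonzero entries have the same signs as those of $y$. Each term satisfies $\mu\le\|y\|_{v^0}\le E2^R$. It also satisfies $\mu x\le Ev'$, which gives $c'(\mu x)\le E\delta'$. In both alternatives, therefore, $c(\mu x)\le E\delta$. This proves (10).

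Now take $x\in M$ with $\|x\|_{v'}\le1$, and let $y=u+x=(v'+x)-v-w$. Then (10) applies to $y$. Let $y^0$ attain $\delta$. For a suitable $E$, both $y^0$ and $\frac12(y^0+y/E)$ lie in $C(M)$. Hence $\|u+x\|_b\le3E$, where $b=b(M)$ refers to $F$. Taking $x=0$ and subtracting, we get

$$\|u\|_b\le E,\qquad \|x\|_b\le E\|x\|_{v'}\quad\text{for all }x\in M.$$

Together with (4), and with (6) for both facets, this lets us apply Lemma 6(ii) to $\nu=\operatorname{dist}_b(\cdot,M_{l+1})$, both with $t=v$ and with $t=v'$. So $u$ is within $E$ of $M_{l+1}$ in both norms, and (9) holds for $l+1$.

When $M_l=\{0\}$, (9) gives $d(v,v')=O(r)$. A final subdivision of each part into $O(1)$ families completes the proof. □

## 4 Upper bound on the number of facets

We now apply Proposition 9 between consecutive critical numbers.

**Theorem 10** *For every fixed $m$, there is a constant $c_m$ such that $\operatorname{conv}(P)$ has $O(\varphi^m(1+\log\varphi)^{c_m})$ facets. In particular, it is described by nonnegativity and by the intersection cuts of that many maximal $S$-free splits and wedges.*

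*Proof* By Proposition 2 and Lemma 3, it suffices to count positive facets. Distinct vertices of $K$ satisfy $d(v,v')\ge1$, since otherwise $v$ is the midpoint of the points $v'$ and $2v-v'$ of $X$. A facet is determined by $v^1,\dots,v^n$. Hence a family of bounded diameter has $O(1)$ members, and we may assume $\varphi>4C_0$.

Choose an integer $a_0$ with $\varphi/2\le2^{a_0}<\varphi$, and split the positive facets into $O(1)$ families of diameter at most $2^{a_0}$. Call an integer $a$ with $\log C_0<a\le a_0$ *bad* for $F$ if $F$ has a critical number in $(2^{a-1},C_02^a]$. Each facet has $O(1)$ bad integers. Grouping the facets by their sets of bad integers therefore gives $(\log\varphi)^{O(1)}$ groups.

In each group, we reduce the diameter from $2^{a_0}$ to $C_0$. For a bad $a$, passing from $2^a$ to $2^{a-1}$ multiplies the number of families by $O(1)$. For a maximal run $a_1+1,\dots,a_2$ of integers that are not bad, no member has a critical number in $(2^{a_1},C_02^{a_2}]$. By Proposition 9, passing from $2^{a_2}$ to $2^{a_1}$ then multiplies the number of families by $O(2^{(a_2-a_1)m})$. There are $O(1)$ bad integers and $O(1)$ runs, so each group has $O(\varphi^m)$ members. □

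## 5 Parametric integer programs with many solutions

From now on, $R$ is a large integer. A number is *short* if it equals $(a+b\sqrt3)/q$ for integers $a,b,q$ of absolute value at most $2^{O(R)}$. A bounded number of arithmetic operations preserves shortness, and a nonzero short number has absolute value between $2^{-O(R)}$ and $2^{O(R)}$. Vectors and matrices are short if their entries are.

**Definition 11** A *parametric program with $N$ constraints and $J$ solutions* consists of an injective affine map $\ell:\mathbb R^d\to\mathbb R^N$, a vector $h\in\mathbb R^N_+$, numbers $0<\mu_1<\dots<\mu_J$, and distinct points $z^1,\dots,z^J\in\mathbb Z^d$, all of them short. We require that $\ell(z^j)>0$, and that $z^j$ be the only optimal solution of

$$\min\{(h+\mu_je_1)^T\ell(z):\ z\in\mathbb Z^d,\ \ell(z)\ge0\}.$$

Let $\mathcal O=\mathbb Z[\sqrt3]$ and $\varepsilon=2+\sqrt3$. For $z=a+b\sqrt3$, write $\bar z=a-b\sqrt3$, so that $\bar\varepsilon=\varepsilon^{-1}$. A variable in $\mathcal O$ stands for two integer variables. The first example is of a classical type.

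**Proposition 12** *There is a parametric program with 2 constraints and $R$ solutions.*

*Proof* Minimize $\bar v+\mu(v-1)$ over $v\in\mathcal O$ with $v\ge1$ and $\bar v\ge0$. Take $\mu=\varepsilon^{-2t}$ with $t\in\{1,\dots,R\}$, and write $v=\varepsilon^tz$. We are minimizing $z+\bar z$, where $z,\bar z>0$, so the only optimum is $z=1$. □

In the next example, the variable $v$ passes through the same $R$ values. At many of them, it makes a second variable pass through a long sequence of values of its own.

**Proposition 13** *If $R$ is a large power of 32, there is a parametric program with 7 variables, 9 constraints and $\Omega(R\log R)$ solutions.*

*Proof* Let $\operatorname{last}(j)$ be the last nonzero digit of $j$ in base 32. Consider the sets of digits $T=\{5,13,19,27\}$ and $T'=\{11,21\}$. Both are invariant under $e\mapsto32-e$. Let

$$\theta=\sum_{0<j<R,\ \operatorname{last}(j)\in T}\varepsilon^{-j},\qquad\theta'=\sum_{0<j<R,\ \operatorname{last}(j)\in T'}\varepsilon^{-j},\qquad\delta=\varepsilon^{-3R}.$$

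The variables are $v,w\in\mathcal O$ and $p_0,p_1,p_2\in\mathbb Z$. With

$$\xi_0=\theta'v-p_0,\qquad\xi_1=\theta w-p_1,\qquad\xi_2=\sqrt3\,\theta w-p_2,$$

the program is

$$\begin{aligned}\min\ &(\bar v+\delta\bar w)+\mu(v+\delta w)\\
\text{s.t. }&v+\delta w\ge0,\quad v\ge1,\quad\bar v\ge0,\quad w\ge0,\quad\bar w\ge0,\quad\xi_0\le\tfrac12,\\
&\sqrt3(\xi_2-\xi_0)\pm\xi_1\ge0,\quad\xi_2\le2\xi_0.\end{aligned}\tag{11}$$

The first constraint is redundant and serves as $\ell_1$. The last three imply $\xi_0\ge0$ and $|\xi_1|,|\xi_2|\le2\xi_0$.

Let $k<R$ be a power of 32 that exceeds a suitable absolute constant, and let $t=k(32i+9)$ for an integer $0\le i<R/(32k)$. We exhibit at least $k/2$ solutions with $v=\varepsilon^t$. This gives $R/64$ solutions for each $k$, and $\Omega(R\log R)$ in total. All implied constants below are absolute.

*Step 1: residues modulo 1.* Let $d_j\in\{0,1\}$ be the coefficient of $\varepsilon^{-j}$ in the definition of $\theta$, and let $z=a+b\sqrt3\in\mathcal O$. We have $d_t=0$ and $\varepsilon^rz+\varepsilon^{-r}\bar z\in\mathbb Z$. Hence

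$$\theta\varepsilon^tz\equiv z\sum_{r\ge1}d_{t+r}\varepsilon^{-r}-\bar z\sum_{r\ge1}d_{t-r}\varepsilon^{-r}\pmod1.$$

Let $0<r<9k$, so that $0<t\pm r<R$. If $k\nmid r$, then $\operatorname{last}(t+r)=\operatorname{last}(r)$ and $\operatorname{last}(t-r)=32-\operatorname{last}(r)$. If $r=ek$, then $\operatorname{last}(t\pm r)=9\pm e$. Each of the two sums is therefore $\sigma+\varepsilon^{-4k}+O(\varepsilon^{-9k})$, where

$$\sigma=\sum_{r\ge1,\ k\nmid r,\ \operatorname{last}(r)\in T}\varepsilon^{-r}=\frac{1}{\varepsilon^k-1}\sum_{0<r<k}d_r\varepsilon^{k-r}.$$

Since $d_r=d_{k-r}$, we have $\bar\sigma=-\sigma$, so $\pi=2\sqrt3\,\sigma$ is rational. Let $q$ be its denominator, and put

$$Q=\frac{\varepsilon^{2k}-\varepsilon^{-2k}}{2\sqrt3}\in\mathbb Z,\qquad\kappa=2\sqrt3\,\varepsilon^{-4k}.$$

In $\mathcal O$, the element $\varepsilon^k-1$ divides both the integer $\varepsilon^k+\varepsilon^{-k}-2$ and $\varepsilon^{2k}-\varepsilon^{-2k}$. It follows that $q<\varepsilon^k$ and $q\mid Q$.

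For $|z|,|\bar z|=O(\varepsilon^{2k})$, applying the above to $z$ and to $\sqrt3z$ gives

$$\theta\varepsilon^tz\equiv\pi b+\kappa\big(b+O(\varepsilon^{-3k})\big),\qquad\sqrt3\,\theta\varepsilon^tz\equiv\pi a+\kappa\big(a+O(\varepsilon^{-3k})\big).\tag{12}$$

The same computation for $T'$ and $z=1$, in which the periodic parts cancel, gives

$$\theta'\varepsilon^t\equiv\varepsilon^{-2k}+O(\varepsilon^{-9k})=\kappa\Big(Q+\frac{\varepsilon^{-2k}}{2\sqrt3}+O(\varepsilon^{-5k})\Big).\tag{13}$$

*Step 2: feasibility.* Let $v=\varepsilon^t$ and $w=\varepsilon^tz$, with $|z|,|\bar z|=O(\varepsilon^{2k})$. In a feasible solution, $\xi_0$ equals the right-hand side of (13), so $\xi_1,\xi_2=O(\varepsilon^{-2k})$. By (12), $\pi a$ and $\pi b$ are within $O(\varepsilon^{-2k})<1/q$ of integers. Hence

$$a=Q+qa',\qquad b=qb'\qquad\text{with }a',b'\in\mathbb Z.$$

For $a,b$ of this form, exactly one choice of $p_0,p_1,p_2$ makes all $\xi_i$ of order $O(\varepsilon^{-2k})$. For that choice,

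$$\frac{\sqrt3(\xi_2-\xi_0)\pm\xi_1}{\kappa}=q(\sqrt3a'\pm b')-\tfrac12\varepsilon^{-2k}+O(\varepsilon^{-3k}).\tag{14}$$

Feasibility thus forces $\sqrt3a'>|b'|$. The equation $3a'^2-b'^2=1$ has no solution modulo 3, so $(a',b')$ lies in the strictly convex region

$$\mathcal C=\{(a',b'):\ a'>0,\ 3a'^2-b'^2\ge2\}.$$

For integers $0\le j\le k/2$, define $b_j+a_j\sqrt3=(1+\sqrt3)\varepsilon^j$. The point $(a_j,b_j)$ lies on the boundary of $\mathcal C$. We have $\sqrt3a_j\pm b_j=\Omega(\varepsilon^{-k/2})$, and $qa_j,qb_j=O(\varepsilon^{3k/2})=o(Q)$. By (12)–(14), the choice $(a',b')=(a_j,b_j)$ satisfies every constraint of (11) strictly. We call it the $j$th candidate.

*Step 3: optimality.* Put $\lambda=-b_j/(3a_j)$, so that $|\lambda|<1/\sqrt3$ and $(a_j,b_j)$ is the only minimizer of $a'+\lambda b'$ on $\mathcal C$. Choose

$$\mu=\varepsilon^{-2t}\,\frac{\sqrt3+\lambda}{\sqrt3-\lambda}.$$

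For $v=\varepsilon^tz_0$ and $w=\varepsilon^tz$, the objective is a fixed positive multiple of $\psi(z_0)+\delta\psi(z)$, where $\psi(a+b\sqrt3)=a+\lambda b$. If $z,\bar z\ge0$, then $\psi(z)\ge2a/3\ge0$. In particular, a feasible solution with $z_0\ne1$ has $\psi(z_0)\ge4/3$.

The $j$th candidate has value $1+O(\delta\varepsilon^{2k})<4/3$. Any feasible solution that is at least as good therefore has $z_0=1$ and $|z|,|\bar z|=O(\varepsilon^{2k})$. By Step 2, it is the candidate itself. All the data, parameters and candidates are short. □

## 6 Lower bounds on the number of facets

We use the standard facts that the Hermite normal form of a short nonsingular rational matrix, and its transformation matrix, are short, as are the vertices and facets of the integer hull of a short rational polyhedron [17, Chaps. 5, 10 and 17]. The first lemma lets us follow a facet through a perturbation.

**Lemma 14** *Let $Y\subseteq\mathbb R^d_+$ be such that $\operatorname{conv}(Y)$ is a polyhedron with recession cone $\mathbb R^d_+$. Suppose that $\alpha^Tx\ge1$ is valid for $Y$, and that $x^1,\dots,x^d\in Y$ satisfy $\alpha^Tx^j\le1+\eta$. Then some facet-defining inequality $\tilde\alpha^Tx\ge1$ satisfies $|(\tilde\alpha-\alpha)^Tx^j|\le d\eta$ for all $j$.*

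*Proof* The vertices of the blocker $\{a\ge0:a^Tx\ge1\text{ on }Y\}$ define facets of $\operatorname{conv}(Y)$ [17, Chap. 9]. Let $\tilde\alpha$ be a vertex that minimizes $\sum_ja^Tx^j$. Each term is at least 1, and the sum is at most $d+d\eta$. □

Next, we show that a tiny change to a lattice creates many facets whose normals are almost $e_1$.

**Lemma 15** *Let $m\ge2$, let $B_0$ be a short nonsingular rational $m\times m$ matrix, and let $C$ be a constant. For large $R$, there are a short nonsingular rational matrix $B$, entrywise within $2^{-CR}$ of $B_0$, and a short rational vector $g^+$, such that the convex hull of*

$$X^+=(B\mathbb Z^m+g^+)\cap\mathbb R^m_+$$

*has $\Omega(R^{m-1})$ facets $a^Ty\ge\beta$ with $\beta>0$, $a_1=1$, and $0<a_i\le2^{-CR}$ for $i\ge2$.*

*Proof* After a short unimodular change of basis and an increase of $C$, we may assume that $B_0$ is lower triangular.

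*Step 1: an algebraic lattice.* Fix a totally real algebraic integer $\zeta$ of degree $m$, with conjugates $\zeta_i$, and let $A=(\zeta_i^{j-1})_{i,j}$. Let $\Gamma=\Sigma A\mathbb Z^m$, where $\Sigma$ is one of the $2^m$ diagonal sign matrices. Nonzero points of $\Gamma$ satisfy $|\prod_ix_i|\ge1$. The totally positive units of $\mathbb Z[\zeta]$ act on $\Gamma$ by diagonal matrices $W=\operatorname{diag}(\omega)$. By Dirichlet's unit theorem, the vectors $\log\omega$ form a lattice of rank $m-1$ in the hyperplane of zero coordinate sum.

The set of $a\ge0$ with $a^Tx\ge1$ on $\Gamma\cap\mathbb R^m_{>0}$ is closed and convex, and it contains $\mathbf 1$. Let $\hat a$ be an extreme point. We have $\hat a>0$, because units can make all coordinates except a prescribed one arbitrarily small. Only finitely many constraints matter near $\hat a$. Hence $\hat a^Tx^j=1$ for $m$ linearly independent positive points $x^j\in\Gamma$.

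Now let $V$ tend to the identity and let $\eta\in\mathbb R^m_{>0}$ tend to zero, in such a way that the convex hull of $Y=(V\Gamma-\eta)\cap\mathbb R^m_+$ is a polyhedron with recession cone $\mathbb R^m_+$. Points of $Y$ outside a fixed ball satisfy $\hat a^Ty\ge1$. The other points of $Y$ eventually come from positive points of $\Gamma$, and $Vx^j-\eta\in Y$. By Lemma 14,

$$\operatorname{conv}(Y)\text{ has a facet }\tilde a^Ty\ge1\text{ with }\tilde a\to\hat a.\tag{15}$$

*Step 2: moving $B_0$.* For an integer $k\ge1$, let $U$ be the lower triangular unimodular matrix with entries $\binom{i-1}{j-1}k^{i-j}$. By the Cauchy–Binet formula, each $i\times i$ minor in the first $i$ rows of $AU$ is a polynomial in $k$ of degree at most $i(m-i)$. Only the leading minor can reach this degree. It does reach it, because the coefficient is the product of the upper right $i\times i$ minor of $A$ and the lower left $i\times i$ minor of the Pascal matrix. Both are nonzero multiples of Vandermonde determinants.

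For large $k$, the LU factorization is therefore $AU=T_0V_0$, with $T_0$ lower triangular and $V_0=\mathrm{Id}+O(1/k)$. Choose $k=2^{O(R)}$ so that $B_1=B_0V_0$ is within $2^{-CR-1}$ of $B_0$. Then

$$B_1\mathbb Z^m=B_0T_0^{-1}A\mathbb Z^m=\Delta T\Gamma$$

for a suitable $\Sigma$, a positive diagonal matrix $\Delta$, and a unit lower triangular matrix $T$. The entries of $\Delta$, $\Delta^{-1}$ and $T$ are bounded by $2^{O(R)}$.

*Step 3: the facets.* For a large constant $C_1$, consider the $\Omega(R^{m-1})$ units with

$$C_1R\le\log(\omega_{i+1}/\omega_i)\le2C_1R\qquad(1\le i<m).$$

For these units, $B_1\mathbb Z^m=\Delta W(W^{-1}TW)\Gamma$, and $W^{-1}TW\to\mathrm{Id}$ uniformly as $R\to\infty$. Let $C_2$ be a still larger integer. Round $B_1$ to a short rational matrix $B$ with error at most $2^{-C_2R}$, and put $g^+=-2^{-C_2R}\mathbf 1$.

Then (15) applies to $(\Delta W)^{-1}X^+$, uniformly in $\omega$. So $\operatorname{conv}(X^+)$ has a facet with normal $(\Delta W)^{-1}\tilde a$, where $\tilde a$ is close to $\hat a$. Since the vectors $\log\omega$ form a lattice in the hyperplane of zero sum, different units give different directions. By the choice of $C_1$, scaling the first coefficient to 1 makes the others at most $2^{-CR}$. □

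We now place $X^+$ and a parametric program on two adjacent lattice hyperplanes. Each facet of the former can then be paired with each breakpoint of the latter.

**Proposition 16** *Let $m\ge2$, and suppose that there is a parametric program with at most $m$ constraints and $J\ge2$ solutions. Then, for large $R$, there is a set $P$ of the form (1) with $\log D=O(R)$ such that $\operatorname{conv}(P)$ has $\Omega(R^{m-1}J)$ facets.*

*Proof* *Step 1: a stable program.* By repeating constraints, assume $N=m$. Add a short $\eta>0$ to every entry of $h$. If $\eta$ is small enough, each $z^j$ remains the only optimum. Indeed, outside a ball of radius $2^{O(R)}$, feasible points have $\mathbf 1^T\ell(z)>\mathbf 1^T\ell(z^j)$. Inside it, their original costs exceed that of $z^j$ by at least $2^{-O(R)}$.

Complete the linear part of $\ell$ to a nonsingular matrix $B_0$, using large short multiples of unit vectors as columns for new integer variables. Since $h\ge\eta\mathbf 1$, no optimal solution uses these variables. With $g=\ell(0)$, the program now minimizes $(h+\mu e_1)^Ty$ over $(B_0\mathbb Z^m+g)\cap\mathbb R^m_+$.

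There is a constant $C$ such that $z^j$ remains the only optimum for $\mu_j$ when $B_0$, $g$, $h$ and $e_1$ are perturbed by at most $2^{-CR}$. To see this, note that the costs are bounded below by $\eta$, so only points $z$ of norm $2^{O(R)}$ can compete. For those, all relevant comparisons are strict inequalities between short numbers. We may thus assume that $B_0$, $g$ and $h$ are rational, after increasing $C$.

Take $B$, $g^+$ and $X^+$ from Lemma 15, and put $X^-=(B\mathbb Z^m+g)\cap\mathbb R^m_+$. For each facet $a^Ty\ge\beta$ of that lemma, the concave piecewise linear function

$$\gamma(\mu)=\min\{(h+\mu a)^Ty:\ y\in X^-\}$$

has a breakpoint in each interval $(\mu_j,\mu_{j+1})$. At a breakpoint there are two optimal vertices $y',y''$ with $a^Ty'\ne a^Ty''$. We obtain $\Omega(R^{m-1}J)$ short pairs $(a,\mu)$.

*Step 2: two layers.* For a large short integer $H$, define the affine lattice

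$$\mathcal L=\{(y,u):\ y=Bz+g+i(g^+-g),\ \ u=H(2i-1)-h^Ty,\ \ z\in\mathbb Z^m,\ i\in\mathbb Z\},$$

and let $Y(\mathcal L)=\{(y,s_+,s_-)\ge0:(y,s_+-s_-)\in\mathcal L\}$. The index $i$ is the affine function $(h^Ty+s_+-s_-+H)/(2H)$. For a pair $(a,\mu)$ with $\gamma=\gamma(\mu)$, consider

$$\mu a^Ty+s_-\ge(1-i)(\gamma+H)+i\mu\beta.\tag{16}$$

Take $H\ge2\gamma$ and $H\ge2\mu\beta$ for all pairs. Then (16) is valid for $Y(\mathcal L)$:

- If $i=1$, then $y\in X^+$, so $a^Ty\ge\beta$.
- If $i=0$, then $y\in X^-$ and $s_-\ge H+h^Ty$.
- If $i\ge2$, the right-hand side is nonpositive.
- If $i\le-1$, then $s_-\ge H(1-2i)\ge(1-i)(\gamma+H)$.

Equality holds at $(y,H-h^Ty,0)$ for $m$ affinely independent vertices $y$ of the facet of $\operatorname{conv}(X^+)$, and these points are feasible if $H$ is large. It also holds at $(y,0,H+h^Ty)$ for $y=y',y''$. The two groups lie in the hyperplanes $i=1$ and $i=0$, and $a^Ty$ is constant on the first group but not on the second. So the $m+2$ points are affinely independent, and (16) defines a facet.

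With $\lambda=(\gamma+H-\mu\beta)/(2H)\in(0,1)$, inequality (16) reads

$$(\mu a+\lambda h)^Ty+\lambda s_++(1-\lambda)s_-\ge\tfrac12(\gamma+H+\mu\beta).$$

Its coefficients and right-hand side are positive. The facet determines $\mu a$, and hence the pair $(a,\mu)$, because $a_1=1$.

*Step 3: obtaining a single row.* Scale $\mathcal L$ so that all its coordinates are even integers, and then add $\mathbf 1$ to $y$. This only scales and translates $Y(\mathcal L)$. Our facets can still be written as $\alpha^Tx\ge1$ with short $\alpha>0$, and each is tight at $m+2$ short linearly independent points.

Write $\mathcal L=G\mathbb Z^{m+1}+g'$, with $G$ and $g'$ short and integral, and $G$ lower triangular. Let $G_0$ have ones immediately above the diagonal and zeros elsewhere. For a large short integer $k$, put

$$\mathcal L'=(kG+G_0)\mathbb Z^{m+1}+kg'.$$

The first $m$ rows and last $m$ columns of $kG+G_0$ form a unit lower triangular matrix. Hence $z\mapsto(z_1,y)$ is an affine bijection of $\mathbb Z^{m+1}$. In these coordinates,

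$$u=\pm Dz_1+p^Ty+p_0,\qquad D=|\det(kG+G_0)|=2^{O(R)},$$

with $p$ and $p_0$ integral. After dividing $s_\pm$ by $D$, the set $Y(\mathcal L')$ is (1) with $f=-p_0/D$ and $\rho=-p/D$.

It remains to compare $Y(\mathcal L'/k)$ with $Y(\mathcal L)$. The lattice point indexed by $z$ moves by at most $\|z\|_\infty/k$. Since $\alpha>0$, feasible points satisfy $\alpha^Tx\ge1$ automatically when $z$ is outside a ball of radius $2^{O(R)}$, which does not depend on $k$. Inside that ball, the coordinates $y_i$ are odd integers, so they keep their signs when $k$ is large.

Thus $\alpha^Tx\ge1-2^{O(R)}/k$ is valid for $Y(\mathcal L'/k)$, and each of the tight points is within $2^{O(R)}/k$ of a point of that set. The bounds $2^{O(R)}$ do not depend on $k$. Lemma 14 gives a facet $\tilde\alpha^Tx\ge1$ with $\|\tilde\alpha-\alpha\|_\infty\le2^{O(R)}/k$. Distinct vectors $\alpha$ are at least $2^{-O(R)}$ apart, so these facets are distinct for a suitable $k=2^{O(R)}$. They cut off the origin, so $f\notin\mathbb Z$. □

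**Theorem 17** *As $\varphi\to\infty$, we have $F_m(\varphi)=\Omega(\varphi^m)$ for every fixed $m\ge2$, and $F_m(\varphi)=\Omega(\varphi^m\log\varphi)$ for every fixed $m\ge9$.*

*Proof* Apply Proposition 16 to the programs of Propositions 12 and 13. Take for $R$ a power of 32 with $R=\Theta(\varphi)$, small enough that $\log D\le\varphi$. □

## 7 Conclusion

We extended the count of splits and wedges in [9] to any fixed number $m$ of integral non-basic variables. In the worst case, a row of size $\varphi$ needs $\varphi^{m+o(1)}$ of them, and for $m\ge9$ it can need more than any constant multiple of $\varphi^m$. We have not determined the best exponent of $\log\varphi$, nor whether $O(\varphi^m)$ holds for $2\le m\le8$. Our upper bound is a counting argument, and it does not provide an analogue of the algorithm in [9], whose running time is linear in the size of its output.
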